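\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Sd}{\mathbb{S}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}_{\pi q}^{r}(M)}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Block Thresholding on the Sphere:\\ a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Durastanti's theorem on the $L^{p}$-risk of needlet block
thresholding over Besov balls $\Ball$ on the sphere $\Sd$. For finite $p$, one
short and elementary argument gives the stated rate when $\pi\geq p$, and a
strictly faster rate in the sparse zone $\pi<dp/(2r+d)$. The theorem cannot be
proved in full: we show that it is false in the two remaining cases,
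$dp/(2r+d)\leq\pi<p$ and $p=\infty$, and that for odd $p$ the block statistic
needs absolute values. The same argument yields corrected rates, which are sharp
except for a possible logarithmic factor at one critical value of the parameters.
\end{abstract}

\section{Introduction}

Wavelet thresholding estimates a function of unknown smoothness at the minimax
rate, up to logarithmic factors \cite{djkp}. Hall, Kerkyacharian and Picard
\cite{hkp} found that such factors can often be removed by deciding on whole
blocks of coefficients at once. Cai analysed block rules through oracle
inequalities \cite{cai99} and studied the effect of the block size \cite{cai02}.
Rules based on the $\ell^{p}$-norm of a block were introduced by Picard and
Tribouley \cite{pt}, and their $L^{p}$-risk was bounded by Chesneau
\cite{ch07,ch08} for blocks of logarithmic size. Frames, whose coefficients carry
correlated noise, were treated under quadratic loss by Chesneau, Fadili and
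Starck \cite{cfs}.

On the sphere, the role of wavelets is played by the needlets of Narcowich,
Petrushev and Ward \cite{npw1,npw2}. Motivated by cosmic ray data, Baldi,
Kerkyacharian, Marinucci and Picard \cite{bkmp} thresholded needlet coefficients
one at a time. Durastanti then considered block thresholding \cite{dur} and
global thresholding \cite{dur16}. The proof in \cite{dur} splits the risk into a
bias and four further terms, according to whether the true and the empirical
blocks are large or small. This scheme is still in use, see \cite{ds}.

Our subject is the main result of \cite{dur}. The estimator $\widehat f$ studied
there groups the $N_{j}$ coefficients of level $j$ into blocks of size
$N_{j}^{\eta}$, and keeps a block when the mean of its $p$-th powers exceeds
$\kappa n^{-p/2}$. For $r>d/\pi$ and $p\in\mathbb{N}$, Theorem 1 of \cite{dur}
asserts that
\begin{equation}
\sup_{f\in\Ball}\E\Vert\widehat f-f\Vert_{L^{p}}^{p}\leq Cn^{-\alpha},
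\label{claim}
\end{equation}
where, with $\nu=r+d/2-d/\pi$,
\begin{equation*}
\alpha=
\begin{cases}
\dfrac{rp}{2r+d} & \text{if }\pi\geq\dfrac{dp}{2r+d}\text{ (regular zone)},\\[3mm]
\dfrac{p(r-d/\pi+d/p)-\eta d(1-\pi/p)}{2\nu} &
\text{if }\pi<\dfrac{dp}{2r+d}\text{ (sparse zone)}.
\end{cases}
\end{equation*}
For $p=\infty$ it asserts that
\begin{equation}
\sup_{f\in\Ball}\E\Vert\widehat f-f\Vert_{L^{\infty}}\leq Cn^{-\alpha_{\infty}},
\qquad\alpha_{\infty}=\frac{r-d/\pi}{2\nu}.
\label{claiminf}
\end{equation}

We do not prove this statement in full, because part of it is false. First, the
$p$-th powers in a block must be read as powers of absolute values. This changes
nothing for even $p$, and it is how the proof in \cite{dur} uses them; with
signed powers the theorem fails for every odd $p$. With this reading we settle
every case:

\begin{center}
\begin{tabular}{ll}
\hline
$p<\infty$, $\pi\geq p$ & (\ref{claim}) holds\\
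$p<\infty$, $\pi<dp/(2r+d)$ & (\ref{claim}) holds, with a larger exponent\\
$p<\infty$, $dp/(2r+d)\leq\pi<p$ & (\ref{claim}) fails by a power of $n$\\
$p=\infty$ & (\ref{claiminf}) fails for every estimator\\
\hline
\end{tabular}
\end{center}

\noindent In the third case we find the true exponent. In the fourth, a block
rule attains (\ref{claiminf}) with $n/\log n$ in place of $n$, which is optimal.

The upper bound takes three steps. The triangle inequality bounds the error on a
block by a deterministic term plus a convex function of the noise alone. Since
the frame is tight, Jensen's inequality then replaces the needlet noise by
independent noise. Finally, the deterministic terms are summed as geometric
series. We need no decay of correlations, no Hermite expansion, no concentration
theorem and no separate bias estimate, and we use no lemma of \cite{dur}.

The individual tools are not new. Lemma \ref{detlemma} is a version for norms of
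a familiar thresholding inequality, see Delyon and Juditsky \cite{dj}, and its
use follows the oracle approach of \cite{cai99}. That a bound on the covariance
matrix suffices to handle a frame appears in \cite[Proposition 3.1]{cfs}.
Comparing Gaussian vectors by adding an independent one goes back to Anderson
\cite{and}. Summation around a critical level is standard \cite{djkp}, as is the
testing argument we use for $p=\infty$ \cite{tsy}. Our contribution is their
combination, the sharp exponent and the counterexamples.

Section \ref{sec:back} lists the facts on needlets that we use, and Section
\ref{sec:block} defines the estimator. The results are stated in Section
\ref{sec:rates}. Sections \ref{sec:aux} and \ref{sec:upper} contain the whole
proof of the upper bounds. Section \ref{sec:lower} is needed only for sharpness
and for the counterexamples. Section \ref{sec:concl} compares the results with
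earlier ones.

\section{Background results\label{sec:back}}

Throughout, $c$ and $C$ are positive constants which may depend on the fixed
parameters, but not on $n$, on the level $j$ or on the function $f$ in the Besov
ball. We write $a\approx b$ for $ca\leq b\leq Ca$, and $\dist$ for the geodesic
distance.

Fix $B>1$ and let $\{\psi_{jk}:j\geq0,\ 1\leq k\leq N_{j}\}$ be the needlet
system with scale parameter $B$. Here $N_{j}\approx B^{jd}$, and $\psi_{jk}$ is
centred at a cubature point $\xi_{jk}$, whose weight is $\approx B^{-jd}$. Put
$\beta_{jk}=\langle f,\psi_{jk}\rangle$ and $\beta_{j}=(\beta_{jk})_{k}$.
Needlets have mean zero and form a tight frame \cite{npw1,npw2}: if
$f\in L^{2}(\Sd)$ has mean zero, then
\begin{equation}
f=\sum_{j,k}\beta_{jk}\psi_{jk},\qquad
\Vert f\Vert_{L^{2}}^{2}=\sum_{j,k}\beta_{jk}^{2}.
\label{frame}
\end{equation}
For $1\leq p\leq\infty$ we have, by \cite[Lemma 2]{bkmp},
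\begin{align}
\Big\Vert\sum_{k}v_{k}\psi_{jk}\Big\Vert_{L^{p}}
&\leq CB^{jd(\frac12-\frac1p)}\Vert v\Vert_{\ell^{p}},\label{synth}\\
B^{jd(\frac12-\frac1p)}\Vert\beta_{j}\Vert_{\ell^{p}}
&\leq C\Vert f\Vert_{L^{p}}.\label{analysis}
\end{align}

The upper bounds use only (\ref{frame}) and (\ref{synth}). The lower bounds use
(\ref{analysis}) and three more facts from \cite{npw1,npw2}. Needlets whose
levels differ by two or more are orthogonal; $\Vert\psi_{jk}\Vert_{L^{2}}\geq c$
for large $j$; and, for every $L>0$,
\begin{equation}
|\psi_{jk}(x)|\leq C_{L}B^{jd/2}\big(1+B^{j}\dist(x,\xi_{jk})\big)^{-L}.
\label{local}
\end{equation}

Let $1\leq\pi\leq\infty$, $0<q\leq\infty$ and $r>d/\pi$, so that
$\nu=r+d/2-d/\pi>d/2$. The Besov ball $\Ball$ consists of the functions with
\begin{equation*}
\Vert f\Vert_{\mathcal{B}_{\pi q}^{r}}=\Vert f\Vert_{L^{\pi}}
+\big\Vert\big(B^{j\nu}\Vert\beta_{j}\Vert_{\ell^{\pi}}\big)_{j\geq0}\big\Vert_{\ell^{q}}\leq M.
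\end{equation*}
Its elements satisfy
\begin{equation}
\Vert\beta_{j}\Vert_{\ell^{\infty}}\leq\Vert\beta_{j}\Vert_{\ell^{\pi}}\leq MB^{-j\nu},
\label{besov}
\end{equation}
so their needlet series converge uniformly, by (\ref{synth}). As in \cite{dur}
we work up to an additive constant, and take $f$ to have mean zero.

\section{Needlet block thresholding on the sphere\label{sec:block}}

Let $n\geq2$ and $t_{n}=n^{-1/2}$. We observe a Gaussian process
$\{X_{n}(h):h\in L^{2}(\Sd)\}$ with mean $\langle f,h\rangle$ and covariance
$n^{-1}\langle h_{1},h_{2}\rangle$. (An unknown mean of $f$ can be estimated by
$X_{n}(1)/|\Sd|$, with an error of order $t_{n}$ that affects none of our rates.)
The empirical coefficients are
\begin{equation*}
\widehat\beta_{jk}=X_{n}(\psi_{jk})=\beta_{jk}+t_{n}z_{jk},
\end{equation*}
where the $z_{jk}$ are centred and jointly Gaussian. If
$g=\sum_{k}v_{k}\psi_{jk}$, then (\ref{frame}) gives
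$\Vert g\Vert_{L^{2}}^{2}=\sum_{k}v_{k}\langle g,\psi_{jk}\rangle
\leq\Vert v\Vert_{\ell^{2}}\Vert g\Vert_{L^{2}}$. Therefore
\begin{equation}
\operatorname{Var}\Big(\sum_{k}v_{k}z_{jk}\Big)=\Vert g\Vert_{L^{2}}^{2}\leq\sum_{k}v_{k}^{2};
\label{cov}
\end{equation}
that is, the covariance matrix of the noise is at most the identity.

Fix $0<\eta<1$ and let $\ell_{j}=N_{j}^{\eta}\approx B^{j\eta d}$. The indices of
level $j$ are partitioned into blocks $R_{j;s}$, $s=1,\dots,S_{j}$, with
$\#R_{j;s}\approx\ell_{j}$. As in \cite{dur}, a block consists of the cubature
points in one Voronoi cell of a maximal $\varepsilon_{j}$-net. Such a net has
$\approx\varepsilon_{j}^{-d}$ points and $S_{j}\ell_{j}\approx N_{j}$, so each
cell has diameter at most
\begin{equation}
2\varepsilon_{j}\approx B^{-j(1-\eta)}.
\label{diam}
\end{equation}
The shape of the blocks will matter only for the lower bounds.

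Let $J_{n}$ be the largest integer with $B^{dJ_{n}}\leq n$. For $1\leq p<\infty$
the estimator is
\begin{equation}
\widehat f=\sum_{j=0}^{J_{n}}\sum_{s=1}^{S_{j}}w_{js}\sum_{k\in R_{j;s}}\widehat\beta_{jk}\psi_{jk},
\qquad
w_{js}=I\Big(\frac{1}{\#R_{j;s}}\sum_{k\in R_{j;s}}|\widehat\beta_{jk}|^{p}>\kappa t_{n}^{p}\Big).
\label{estimator}
\end{equation}
We set $w_{js}=0$ for $j>J_{n}$. In \cite{dur}, $\eta<1/2$ and $\kappa$ is a
sufficiently large constant. Here $\kappa$ is any constant with
\begin{equation*}
\kappa>\mu_{p}:=\E|Z|^{p},\qquad Z\sim\mathcal{N}(0,1).
\end{equation*}
For $p=\infty$ the weights in (\ref{estimator}) are not defined. In that case we
take, for $j\leq J_{n}$,
\begin{equation}
w_{js}=I\Big(\max_{k\in R_{j;s}}|\widehat\beta_{jk}|>4\lambda_{n}\Big),
\qquad\lambda_{n}=\sqrt{\frac{\log n}{n}}.
\label{winf}
\end{equation}

\section{Risk rates of convergence\label{sec:rates}}

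For finite $p$ put $\theta=\min(\pi/p,1)$, $\Delta=d(1/\pi-1/p)_{+}$ and
\begin{equation*}
r_{1}=r-\eta\Delta,\qquad r_{2}=r-\Delta,\qquad\gamma=\frac d2-\frac{d(1-\eta)}{p}.
\end{equation*}
Note that $r_{1}\geq r_{2}>0$. The rate depends on the sign of
\begin{equation}
\sigma=(1-\theta)\frac d2-\theta r_{1}=(1-\theta)\gamma-\theta r_{2},
\label{sigma}
\end{equation}
where the two expressions agree because $\theta\Delta=(1-\theta)d/p$. Define
\begin{equation*}
\alpha_{\eta}=\frac{pr_{1}}{2r_{1}+d}\quad\text{if }\sigma\leq0,\qquad\qquad
\alpha_{\eta}=\frac{pr_{2}}{2(r_{2}+\gamma)}\quad\text{if }\sigma>0.
\end{equation*}
Since $\sigma>0$ forces $\gamma>0$, we always have $\alpha_{\eta}<p/2$.

\begin{theorem}
\label{upper}Let $r>d/\pi$.

\emph{(a)} For every real $p\geq1$, the estimator (\ref{estimator}) satisfies
\begin{equation*}
\sup_{f\in\Ball}\E\Vert\widehat f-f\Vert_{L^{p}}^{p}\leq
\begin{cases}
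Cn^{-\alpha_{\eta}} & \text{if }\sigma\neq0,\\
Cn^{-\alpha_{\eta}}(\log n)^{p} & \text{if }\sigma=0.
\end{cases}
\end{equation*}
In particular (\ref{claim}) holds for $\pi\geq p$, where $\alpha_{\eta}=\alpha$,
and for $\pi<dp/(2r+d)$, where $\alpha_{\eta}>\alpha$.

\emph{(b)} With the weights (\ref{winf}),
\begin{equation*}
\sup_{f\in\Ball}\E\Vert\widehat f-f\Vert_{L^{\infty}}\leq C(n/\log n)^{-\alpha_{\infty}}.
\end{equation*}
\end{theorem}

The next result shows why Theorem \ref{upper} has to differ from the statement in
\cite{dur}.

\begin{theorem}
\label{lower}Let $r>d/\pi$ and let $n$ be large.

\emph{(a)} If $\pi\leq p<\infty$, the estimator (\ref{estimator}) satisfies
\begin{equation*}
\sup_{f\in\Ball}\E\Vert\widehat f-f\Vert_{L^{p}}^{p}\geq
c\max\Big\{n^{-\frac{pr_{1}}{2r_{1}+d}},\,n^{-\frac{pr_{2}}{2(r_{2}+\gamma)}}\Big\}
\geq cn^{-\alpha_{\eta}}.
\end{equation*}
As $r_{1}<r$ for $\pi<p$, (\ref{claim}) is false whenever $dp/(2r+d)\leq\pi<p$.

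\emph{(b)} Every estimator $\widetilde f$ satisfies
\begin{equation*}
\sup_{f\in\Ball}\E\Vert\widetilde f-f\Vert_{L^{\infty}}\geq c(n/\log n)^{-\alpha_{\infty}}.
\end{equation*}
Hence (\ref{claiminf}) is false, however the weights are defined.

\emph{(c)} Let $p$ be odd, and replace $\sum_{k}|\widehat\beta_{jk}|^{p}$ in
(\ref{estimator}) by $|\sum_{k}\widehat\beta_{jk}^{p}|$, as printed in \cite{dur}.
Then $\E\Vert\widehat f-f\Vert_{L^{p}}^{p}\geq cn^{-(p-1)/2}$ for some fixed
$f\in\Ball$. This contradicts (\ref{claim}) when $\pi\geq p$ and $2r>d(p-1)$.
\end{theorem}

\begin{remark}
Quadratic loss is affected too. For $d=p=2$, $\pi=1$, $r=3$ and $\eta=1/3$, the
bound (\ref{claim}) reads $Cn^{-3/4}$, whereas the maximal risk is of exact order
$n^{-8/11}$.
\end{remark}

\section{Auxiliary results\label{sec:aux}}

The first lemma separates the signal from the noise, and the second shows that
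the noise term is negligible.

\begin{lemma}
\label{detlemma}Let $\Vert\cdot\Vert$ be a norm and let $0<a<\tau$. Given vectors
$x$ and $z$, put $y=x+z$, $w=I(\Vert y\Vert>\tau)$ and $u=(\Vert z\Vert-a)_{+}$.
Then
\begin{equation*}
\Vert wy-x\Vert\leq\frac{2\tau}{\tau-a}\big(\min\{\Vert x\Vert,\tau\}+u\big).
\end{equation*}
\end{lemma}

\begin{proof}
Since $\Vert wy-y\Vert\leq\tau$, the error is at most
$\tau+\Vert z\Vert\leq2\tau+u$. It remains to bound it in terms of
$\Vert x\Vert+u$. If $w=0$, it equals $\Vert x\Vert$. If $w=1$, then
$\tau-a\leq\Vert x\Vert+u$, and the error is
$\Vert z\Vert\leq a+u\leq\frac{\tau}{\tau-a}(\Vert x\Vert+u)$.
\end{proof}

For $x\in\mathbb{R}^{\ell}$ write
$\Vert x\Vert_{*}=(\ell^{-1}\sum_{k}|x_{k}|^{p})^{1/p}$.

\begin{lemma}
\label{noiselemma}Let $z$ be a centred Gaussian vector in $\mathbb{R}^{\ell}$ with
covariance $\Sigma\leq\mathrm{Id}$, and let $a>\mu_{p}^{1/p}$. For every integer
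$m\geq1$,
\begin{equation*}
\E(\Vert z\Vert_{*}-a)_{+}^{p}\leq C(p,a,m)\,\ell^{-m}.
\end{equation*}
\end{lemma}

\begin{proof}
Add to $z$ an independent centred Gaussian vector with covariance
$\mathrm{Id}-\Sigma$. The sum $g$ has independent standard normal coordinates,
and $\E[g\,|\,z]=z$. The function $x\mapsto(\Vert x\Vert_{*}-a)_{+}^{p}$ is
convex, so by Jensen's inequality it is enough to treat $g$. With
$Y=\ell^{-1}\sum_{k}(|g_{k}|^{p}-\mu_{p})$ and $h=a^{p}-\mu_{p}>0$,
\begin{equation*}
(\Vert g\Vert_{*}-a)_{+}^{p}\leq(\Vert g\Vert_{*}^{p}-a^{p})_{+}=(Y-h)_{+}\leq h^{1-2m}Y^{2m}.
\end{equation*}
In the expansion of $\E(\ell Y)^{2m}$, a term vanishes unless each of its indices
occurs at least twice. This leaves at most $m^{2m}\ell^{m}$ terms, each bounded
by $\E(|g_{1}|^{p}-\mu_{p})^{2m}$. Hence $\E Y^{2m}\leq C\ell^{-m}$.
\end{proof}

\section{Proof of Theorem \ref{upper} (upper bounds)\label{sec:upper}}

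\textbf{Part (a).} Let $\tau=\kappa^{1/p}$. Fix $a\in(\mu_{p}^{1/p},\tau)$ and an
integer $m>p/(2\eta)$, and put $b_{js}=\sum_{k\in R_{j;s}}|\beta_{jk}|^{p}$. On a
block of level $j\leq J_{n}$, apply Lemma \ref{detlemma} with the norm
$\Vert\cdot\Vert_{*}$ to $x=(\beta_{jk}/t_{n})_{k}$ and $z=(z_{jk})_{k}$. By
(\ref{cov}) and Lemma \ref{noiselemma},
\begin{equation}
\E\sum_{k\in R_{j;s}}|w_{js}\widehat\beta_{jk}-\beta_{jk}|^{p}
\leq C\min\{b_{js},\ell_{j}t_{n}^{p}\}+Ct_{n}^{p}\ell_{j}^{1-m}.
\label{block}
\end{equation}
This also holds for $j>J_{n}$, where the left side is $b_{js}$ and
$|\beta_{jk}|\leq MB^{-jd/2}\leq Mt_{n}$ by (\ref{besov}). Minkowski's inequality
over the levels, (\ref{synth}) and $S_{j}\ell_{j}\approx B^{jd}$ now give
\begin{equation}
\big(\E\Vert\widehat f-f\Vert_{L^{p}}^{p}\big)^{1/p}
\leq C\sum_{j\geq0}D_{j}+Ct_{n}\sum_{j\geq0}B^{jd(\frac12-\frac{\eta m}{p})},
\label{oracle}
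\end{equation}
where
\begin{equation*}
D_{j}=B^{jd(\frac12-\frac1p)}\Big(\sum_{s}\min\{b_{js},\ell_{j}t_{n}^{p}\}\Big)^{1/p}.
\end{equation*}
By the choice of $m$, the last term of (\ref{oracle}) is at most
$Ct_{n}\leq Cn^{-\alpha_{\eta}/p}$.

To sum the $D_{j}$ we may assume $\pi\leq p$. Indeed, if $\pi>p$, H\"older's
inequality gives (\ref{besov}), up to a constant, with $p$ in place of $\pi$ (also
in $\nu$), and this replacement leaves $\theta$ and $\Delta$ unchanged. For
$\pi\leq p$ we have $\nu=r_{2}+d/2-d/p$, and (\ref{besov}) yields
\begin{equation*}
\sum_{s}b_{js}^{\theta}\leq\Vert\beta_{j}\Vert_{\ell^{\pi}}^{\pi}\leq CB^{-j\nu\pi},
\qquad
\sum_{s}b_{js}\leq\Vert\beta_{j}\Vert_{\ell^{\pi}}^{p}\leq CB^{-j\nu p}.
\end{equation*}
Bounding $\min\{b,v\}$ in turn by $v$, by $v^{1-\theta}b^{\theta}$ and by $b$, we
obtain
\begin{equation*}
D_{j}\leq C\min\Big\{t_{n}B^{jd/2},\ \
(t_{n}B^{j\gamma})^{1-\theta}(B^{-jr_{2}})^{\theta},\ \ B^{-jr_{2}}\Big\}.
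\end{equation*}
The first bound increases geometrically in $j$ and the third decreases
geometrically. By (\ref{sigma}), the second equals
\begin{equation*}
t_{n}^{1-\theta}B^{j\sigma}=(t_{n}B^{jd/2})^{1-\theta}(B^{-jr_{1}})^{\theta}.
\end{equation*}
The minimum of an increasing and a decreasing geometric sequence has sum at most
a constant times their common value at the real $j$ where they cross.

\begin{itemize}
\item If $\sigma<0$, use the first two bounds. They cross where
$t_{n}B^{jd/2}=B^{-jr_{1}}$, so $\sum_{j}D_{j}\leq Cn^{-r_{1}/(2r_{1}+d)}$.

\item If $\sigma>0$, use the last two. They cross where
$t_{n}B^{j\gamma}=B^{-jr_{2}}$, so $\sum_{j}D_{j}\leq Cn^{-r_{2}/(2(r_{2}+\gamma))}$.

\item If $\sigma=0$, the second bound is the constant
$t_{n}^{1-\theta}=n^{-r_{1}/(2r_{1}+d)}$. The third falls below it after
$O(\log n)$ levels, so $\sum_{j}D_{j}\leq Cn^{-r_{1}/(2r_{1}+d)}\log n$.
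\end{itemize}

This proves the risk bound, and it remains to compare exponents. If $\pi\geq p$,
then $\sigma=-r<0$ and $r_{1}=r$, so $\alpha_{\eta}=\alpha$. If $\pi<dp/(2r+d)$,
then $\theta r<(1-\theta)d/2$, so $\sigma>0$. Using $r_{2}+\gamma=\nu+\eta d/p$,
we find
\begin{equation*}
\alpha_{\eta}-\alpha=\frac{pr_{2}}{2(r_{2}+\gamma)}-\frac{pr_{2}-\eta d(1-\theta)}{2\nu}
=\frac{\eta d\,\sigma}{2\nu(r_{2}+\gamma)}>0.
\end{equation*}

\medskip\noindent\textbf{Part (b).} For $j\leq J_{n}$, Lemma \ref{detlemma} with
the maximum norm, $\tau=4\lambda_{n}$ and $a=2\lambda_{n}$ gives
\begin{equation*}
\max_{s}\max_{k\in R_{j;s}}|w_{js}\widehat\beta_{jk}-\beta_{jk}|
\leq C\min\{B^{-j\nu},\lambda_{n}\}+4\sum_{k}(t_{n}|z_{jk}|-2\lambda_{n})_{+}.
\end{equation*}
For $j>J_{n}$ the first term alone suffices, as in part (a). Since
$\operatorname{Var}z_{jk}\leq1$ and $\E(|Z|-x)_{+}\leq e^{-x^{2}/2}$ for $x\geq0$,
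each term of the last sum has mean at most $t_{n}n^{-2}$. By (\ref{synth}) and
$\nu>d/2$,
\begin{align*}
\E\Vert\widehat f-f\Vert_{L^{\infty}}
&\leq C\sum_{j\geq0}B^{jd/2}\min\{B^{-j\nu},\lambda_{n}\}+Ct_{n}n^{-2}\sum_{j\leq J_{n}}B^{3jd/2}\\
&\leq C\lambda_{n}^{1-d/(2\nu)}+Ct_{n}\leq C(n/\log n)^{-\alpha_{\infty}}.
\qquad\rule{0.5em}{0.5em}
\end{align*}

\section{Proof of Theorem \ref{lower} (lower bounds)\label{sec:lower}}

A block can hide one coefficient as large as $ct_{n}\ell_{j}^{1/p}$ and still be
discarded. The coefficients of a redundant frame cannot be prescribed freely, so
we imitate this configuration by sums of distant needlets.

By (\ref{diam}), we can choose $\rho_{j}\approx B^{-j(1-\eta)}$ bounding the
diameters of all cells of levels $j-1$, $j$ and $j+1$. Let $K_{j}$ be a maximal
set of indices whose points $\xi_{jk}$ are at mutual distance at least
$3\rho_{j}$. Each cell contains a cubature point, so every point of $\Sd$ lies
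within $4\rho_{j}$ of a selected point. Comparing volumes, we get
$\#K_{j}\approx B^{jd(1-\eta)}$.

\begin{lemma}
\label{testlemma}For $K\subset K_{j}$ let $g_{K}=\sum_{k\in K}\psi_{jk}$.
Uniformly in $K$, as $j\to\infty$:

\emph{(i)} $\Vert g_{K}\Vert_{\mathcal{B}_{\pi q}^{r}}\leq CB^{j\nu}(\#K)^{1/\pi}$;

\emph{(ii)} $\langle g_{K},\psi_{jk}\rangle=\Vert\psi_{jk}\Vert_{L^{2}}^{2}I(k\in K)+o(1)$,
uniformly in $k\in K_{j}$;

\emph{(iii)} $\sum_{k'\in R_{i;s}}|\langle g_{K},\psi_{ik'}\rangle|\leq C$ for
every block $R_{i;s}$.
\end{lemma}

\begin{proof}
Only the levels $i$ with $|i-j|\leq1$ carry nonzero coefficients of $g_{K}$. On
them, (\ref{analysis}) and (\ref{synth}) bound the $\ell^{\pi}$-norm of the
coefficients by $C(\#K)^{1/\pi}$. Together with (\ref{synth}) for
$\Vert g_{K}\Vert_{L^{\pi}}$, this proves (i). The same two inequalities with
exponent $1$ give
\begin{equation}
\sum_{k'}|\langle\psi_{jk},\psi_{ik'}\rangle|\leq C.
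\label{row}
\end{equation}
Call a pair $(k,k')$ far if $\dist(\xi_{jk},\xi_{ik'})\geq\rho_{j}$. Every point
of the sphere is then at distance at least $\rho_{j}/2$ from one of the two
centres, so (\ref{local}) gives
$|\langle\psi_{jk},\psi_{ik'}\rangle|\leq CB^{jd-j\eta L}$. There are
$O(B^{2jd})$ pairs. Taking $L>3d/\eta$, we see that all far pairs together
contribute $o(1)$, which proves (ii). For a given block, at most one $k\in K$
forms a pair that is not far with some $k'$ in the block, since two such points
$\xi_{jk}$ would be less than $3\rho_{j}$ apart. So (iii) follows from (\ref{row}).
\end{proof}

\noindent\textbf{Part (a).} Take $a$ and $\tau$ as in the proof of Theorem
\ref{upper}(a), and let $f=c_{0}t_{n}\ell_{j}^{1/p}g_{K}$. By (iii), we can fix
$c_{0}>0$ so small that $\Vert(\beta_{ik}/t_{n})_{k}\Vert_{*}\leq(\tau-a)/2$ on
every block. A block is then kept only if its noise satisfies
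$\Vert z\Vert_{*}-a\geq(\tau-a)/2$. On the levels $j-1$, $j$, $j+1$, this has
probability at most $C\ell_{j}^{-m}$, by Lemma \ref{noiselemma} and Markov's
inequality. These levels contain $O(B^{jd})$ blocks. Choosing $m>1/\eta$, we see
that for large $j$ all of them are discarded with probability at least $1/2$.

On that event $\widehat f$ is orthogonal to all needlets of level $j$. Apply
(\ref{analysis}) to $f-\widehat f$ and use (ii) to get the first inequality below;
the second is (i):
\begin{equation*}
\Vert\widehat f-f\Vert_{L^{p}}\geq ct_{n}B^{j\gamma}(\#K)^{1/p},\qquad
\Vert f\Vert_{\mathcal{B}_{\pi q}^{r}}\leq Ct_{n}B^{j(r_{2}+\gamma)}(\#K)^{1/\pi}.
\end{equation*}
We make two choices of $K$. For each, we take the largest $j$ at which the bound
on the Besov norm is at most $M$; this $j$ tends to infinity with $n$.

\begin{itemize}
\item If $\#K=1$, then $t_{n}B^{j(r_{2}+\gamma)}\approx1$, and the error is at
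least $cn^{-r_{2}/(2(r_{2}+\gamma))}$.

\item If $K=K_{j}$, the two bounds become $ct_{n}B^{jd/2}$ and
$Ct_{n}B^{j(r_{1}+d/2)}$. Then $t_{n}B^{j(r_{1}+d/2)}\approx1$, and the error is
at least $cn^{-r_{1}/(2r_{1}+d)}$.
\end{itemize}

\noindent Raising to the power $p$ and taking expectations proves (a).

\medskip\noindent\textbf{Part (b).} We use Fano's inequality (see
\cite[Chapter 2]{tsy}): if $N\geq2$ laws have pairwise Kullback--Leibler
divergences at most $H$, then every rule for identifying the true law errs, under
at least one of them, with probability at least $1-(H+\log2)/\log N$.

Let $j$ be the largest integer with $B^{j\nu}\leq1/\lambda_{n}$, so that
$\log\#K_{j}\geq c\log n$. Put $f_{k}=c_{0}\lambda_{n}\psi_{jk}$ for $k\in K_{j}$.
The divergence between the laws of $X_{n}$ under $f_{k}$ and $f_{k'}$ is
\begin{equation*}
\frac n2\Vert f_{k}-f_{k'}\Vert_{L^{2}}^{2}\leq2c_{0}^{2}\log n.
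\end{equation*}
Fix $c_{0}$ so small that this is at most $\frac14\log\#K_{j}$ and that, by (i),
all $f_{k}$ lie in $\Ball$. For large $n$, Fano's bound is then at least $1/2$.
By (\ref{analysis}) and (ii), for $k\neq k'$,
\begin{equation*}
\Vert f_{k}-f_{k'}\Vert_{L^{\infty}}\geq cB^{jd/2}|\langle f_{k}-f_{k'},\psi_{jk}\rangle|
\geq c\lambda_{n}B^{jd/2}\geq c(n/\log n)^{-\alpha_{\infty}}.
\end{equation*}
Consider the rule that selects the $f_{k}$ nearest to $\widetilde f$. Whenever it
errs, $\widetilde f$ is at least half this distance from the true function. This
proves (b).

\medskip\noindent\textbf{Part (c).} By (\ref{cov}), the rank of the Gram matrix of
level $j$ is at least its trace, which is $\approx N_{j}$ and so exceeds $S_{j}$
for large $j$. Hence we can fix a block $R=R_{j;s}$ whose needlets span a space
$W$ of dimension at least two. The map $f\mapsto(\beta_{jk})_{k\in R}$ sends $W$
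bijectively onto a subspace $V\subset\mathbb{R}^{R}$, and $(z_{jk})_{k\in R}$ is a
nondegenerate Gaussian vector in $V$.

On $V$, the odd polynomial $P(x)=\sum_{k\in R}x_{k}^{p}$ either vanishes
identically or has an irreducible factor that changes sign. An irreducible real
polynomial that changes sign has a zero at which its gradient does not vanish
\cite[Theorem 4.5.1]{bcr}. In both cases, $P$ vanishes on a piece of smooth
hypersurface of $V$ through some point $x_{0}\neq0$. By homogeneity, we may take
$x_{0}$ so small that the corresponding $f\in W$ lies in $\Ball$.

Since $P$ is Lipschitz near $x_{0}$, the block $R$ is discarded when $z$ is in the
unit ball of $V$ and $x_{0}+t_{n}z$ is within $ct_{n}^{p}$ of the hypersurface.
These $z$ fill a layer of thickness $\approx t_{n}^{p-1}$ through the origin, so
$R$ is discarded with probability at least $ct_{n}^{p-1}$. In that case, by
(\ref{frame}),
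\begin{equation*}
\langle f-\widehat f,f\rangle
=\sum_{i,s}\sum_{k\in R_{i;s}}\big((1-w_{is})\beta_{ik}^{2}-w_{is}t_{n}z_{ik}\beta_{ik}\big)
\geq\Vert x_{0}\Vert_{\ell^{2}}^{2}-t_{n}\sum_{i,k}|z_{ik}\beta_{ik}|.
\end{equation*}
The last sum has a fixed finite number of nonzero terms, so the subtracted
quantity exceeds $\Vert x_{0}\Vert_{\ell^{2}}^{2}/2$ with probability at most
$Ce^{-cn}$. By H\"older's inequality, $\Vert\widehat f-f\Vert_{L^{p}}\geq c$ with
probability at least $ct_{n}^{p-1}$ for large $n$. Finally,
$(p-1)/2<rp/(2r+d)$ exactly when $2r>d(p-1)$.\ \rule{0.5em}{0.5em}

\section{Conclusions\label{sec:concl}}

For $\pi\geq p$, blocks of size $N_{j}^{\eta}$ give the rate $n^{-rp/(2r+d)}$,
free of the logarithmic factors in the term-by-term bounds of \cite{bkmp}. This
confirms the gain announced in \cite{dur} on that range, which is also the range
covered by global thresholding in \cite{dur16}. The threshold requires no
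knowledge of $M$: under quadratic loss, any $\kappa>1$ will do.

For $\pi<p$, blocks of polynomial size cost a power of $n$, whereas the
logarithmic blocks of \cite{ch07,ch08} cost at most a power of $\log n$ in the
wavelet setting. In the sparse zone this loss was anticipated in \cite{dur}, and
it turns out to be smaller than stated there. In the regular zone it was missed,
because the argument uses $f\in\mathcal{B}_{pq}^{r}$, which follows from
$f\in\mathcal{B}_{\pi q}^{r}$ only when $\pi\geq p$. Theorems \ref{upper} and
\ref{lower} give the exact order of the maximal risk for all $\pi\leq p<\infty$
with $\sigma\neq0$. For $\sigma=0$ they give the exponent, and we have not
determined the power of the logarithm.

The proof is short mainly because it never compares the empirical block statistic
with the true one. That comparison, made in \cite{dur}, produces mixed powers of
signal and noise, while the triangle inequality leaves only the norm of the noise.
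Moreover, no deviation bound decaying like a power of $n$ is required. A bound
decaying like a power of the block size already makes the remainder in
(\ref{oracle}) summable.

\end{document}
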